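# A Short Convergence Proof for Relaxed Inertial Subgradient Extragradient Methods, with a Correction in the Unrelaxed Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Ogwo, Izuchukwu, Shehu and Mewomo stated a weak convergence theorem for two relaxed inertial subgradient extragradient methods in a real Hilbert space. It assumes that the operator is quasimonotone, Lipschitz and sequentially weakly continuous, that the Minty problem is solvable, and that only finitely many feasible zeros of the operator fail to solve it. We give a short self-contained proof, based on one nonnegative Lyapunov function, which treats both methods together and allows countably many such zeros. For relaxation factors below 1, we need only the parameter conditions used in their proof. For relaxation factor 1 their statement is false, and we prove it under an additional explicit bound linking the inertia to the stepsize. Examples show that some such bound is necessary, and that a misprinted index in their hypothesis must also be corrected.

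## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subseteq\mathcal H$ is nonempty, closed and convex, and $A:\mathcal H\to\mathcal H$ is continuous. We study the Variational Inequality Problem (VIP)

$$\text{find } p\in\mathcal C \text{ with } \langle Ap,x-p\rangle\ge0\quad\forall x\in\mathcal C,\tag{1.1}$$

whose solution set is written $VI(\mathcal C,A)$. The solution set of the associated Minty problem is

$$\Gamma:=\{p\in\mathcal C:\ \langle Ax,x-p\rangle\ge0\ \ \forall x\in\mathcal C\}.$$

For a monotone Lipschitz operator, the classical way to solve (1.1) is the extragradient method of Korpelevich [11],

$$y_n=P_{\mathcal C}(x_n-\lambda Ax_n),\qquad x_{n+1}=P_{\mathcal C}(x_n-\lambda Ay_n).$$

Censor, Gibali and Reich [9] showed that the second projection can be taken onto a half-space containing $\mathcal C$. Liu and Yang [12] extended the convergence theory to quasimonotone, sequentially weakly continuous operators for which $\Gamma\neq\emptyset$ and $\{x\in\mathcal C:Ax=0\}\setminus\Gamma$ is finite.

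Ogwo, Izuchukwu, Shehu and Mewomo [15] then added an inertial factor $\theta_n$ and a relaxation factor $\rho_n\in(0,1]$. Their conditions, modelled on those of Attouch and Cabot [4], do not require $\{\theta_n\}$ to be monotone. Their main result asserts weak convergence to a point of $VI(\mathcal C,A)$, for a fixed stepsize [15, Theorem 4.8] and for an adaptive one [15, Theorem 4.12]. The proof has three long parts: a summation with doubly indexed weights, a case analysis of the weak cluster points, and a construction of polyhedra separating these points.

Shorter treatments of inertia are available in [1, 2, 13], but their explicit parameter conditions require $\{\theta_n\}$ to be nondecreasing. The case analysis and the separation argument are still used in recent work, such as that of Wang, Liu and Yang [20] and of Singh and Chandok [18].

Our aim is to replace each of the three parts by a few lines. The theorem cannot be proved exactly as printed, because it is false in that form. Under the assumptions of [15] on $A$, with "finite" weakened to "countable", we obtain the following.

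- If $\rho_n<1$ for all large $n$, the theorem holds for both methods and the whole range of stepsizes, under the parameter condition in the form [15, (4.10)] used in the original proof. The form displayed in [15, (3.1)] differs in one index and is not sufficient in general. It is sufficient if, for instance, $\{\rho_n\}$ converges.
- If $\rho_n\equiv1$, the theorem has a counterexample for every value of the stepsize parameter. It becomes true, even with any mixture of $\rho_n=1$ and $\rho_n<1$, once the margin $\epsilon$ in [15, (4.10)] exceeds an explicit function of that parameter.

Both positive results are cases of Theorem 4.5, whose proof uses only elementary Hilbert space facts.

Sect. 2 fixes notation, and Sect. 3 states the methods and the hypotheses. Sect. 4 contains the convergence proof. The counterexamples are in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $[r]_+:=\max\{r,0\}$. A weak cluster point is the weak limit of a subsequence, and "countable" includes "finite". The operator $A$ is called

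(i) *quasimonotone*, if $\langle Ay,x-y\rangle>0$ implies $\langle Ax,x-y\rangle\ge0$ for all $x,y\in\mathcal H$;

(ii) *sequentially weakly continuous on $\mathcal C$*, if $v_n\in\mathcal C$ and $v_n\rightharpoonup v$ imply $Av_n\rightharpoonup Av$.

We have $\Gamma\subseteq VI(\mathcal C,A)$. To see this, test the definition of $p\in\Gamma$ at $p+r(x-p)$, divide by $r$, and let $r\downarrow0$.

The projection onto a nonempty closed convex set $K$ satisfies

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\quad\forall x\in\mathcal H,\ y\in K.\tag{2.1}$$

For $x,y\in\mathcal H$ and $r\in\mathbb R$,

$$\|(1-r)x+ry\|^2=(1-r)\|x\|^2+r\|y\|^2-r(1-r)\|x-y\|^2.\tag{2.2}$$

As in [4, 15], the factors $\theta_n\in[0,1)$ and $\rho_n\in(0,1]$ are always assumed to satisfy

$$\liminf_{n\to\infty}\rho_n>0\qquad\text{and}\qquad t_n:=1+\sum_{l=n}^\infty\prod_{j=n}^l\theta_j<\infty\quad\forall n\ge1.\tag{2.3}$$

Then $\inf_n\rho_n>0$, $t_n\ge1$, and

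$$\tau_n:=t_n-1=\theta_nt_{n+1}\ge\theta_n.\tag{2.4}$$

## 3 The Methods

Each method has a stepsize parameter $\kappa\in(0,1)$. In the notation of [15], it is $\lambda L$ for the first method and $\mu$ for the second. Define

$$s(k):=\frac{1-k}{1+\sqrt{k(2-k)}},\qquad k\in[0,1].$$

This function is continuous and decreases from $1$ to $0$.

**Assumption 3.1** There are $\epsilon\in(0,1)$ and $\sigma\in[0,s(\kappa))$ such that the numbers

$$a_n:=\frac{1+\sigma-\rho_n}{\rho_n}(1-\theta_n)$$

satisfy, for all large $n$,

$$(1-\epsilon)a_{n-1}\ge\tau_n\big(1+\theta_n+[a_n-a_{n-1}]_+\big).\tag{3.1}$$

The choice $\sigma=0$ is allowed for every $\kappa$, and it gives the condition used in [15] for $\rho_n<1$. Positive values of $\sigma$ let the same proof cover $\rho_n=1$.

**Assumption 3.2** The operator satisfies:

(a) $\Gamma\ne\emptyset$;

(b) $A$ is $L$-Lipschitz on $\mathcal H$ for some $L>0$;

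(c) $A$ is sequentially weakly continuous on $\mathcal C$;

(d) $A$ is quasimonotone;

(e) $\{x\in\mathcal C:Ax=0\}\setminus\Gamma$ is countable.

**Algorithm 3.3** (Fixed stepsize) Take $x_0,x_1\in\mathcal H$ and $\lambda_n\equiv\kappa/L$. For $n\ge1$, set

$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=P_{\mathcal C}(w_n-\lambda_nAw_n),\\
T_n&=\{x\in\mathcal H:\langle w_n-\lambda_nAw_n-y_n,\,x-y_n\rangle\le0\},\\
z_n&=P_{T_n}(w_n-\lambda_nAy_n),\\
x_{n+1}&=(1-\rho_n)w_n+\rho_nz_n.
\end{aligned}$$

We abbreviate

$$R_n:=\|w_n-y_n\|^2+\|z_n-y_n\|^2,\qquad Q_n:=2\langle Aw_n-Ay_n,\,z_n-y_n\rangle.$$

**Algorithm 3.4** (Adaptive stepsize) Take $\lambda_1>0$ and a summable sequence $d_n\ge0$. Run the same iteration with

$$\lambda_{n+1}=\begin{cases}\min\{\kappa R_n/Q_n,\ \lambda_n+d_n\},&Q_n>0,\\ \lambda_n+d_n,&Q_n\le0.\end{cases}\tag{3.2}$$

If $w_n=y_n$, then $y_n$ solves (1.1) by (2.1), and one may stop. The analysis does not use this test, so we let the iteration continue.

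**Remark 3.5** Put $b_n:=(1-\rho_n)(1-\theta_n)/\rho_n$. The condition [15, (4.10)] asks that, for some $\epsilon\in(0,1)$ and all large $n$,

$$(1-\epsilon)b_{n-1}\ge\tau_n\big(1+\theta_n+[b_n-b_{n-1}]_+\big)\qquad\text{if }\rho_n<1,\tag{3.3}$$

$$(1-\epsilon)(1-\theta_{n-1})\ge\tau_n\big(1+\theta_n+[\theta_{n-1}-\theta_n]_+\big)\qquad\text{if }\rho_n=1.\tag{3.4}$$

It is presented there as a restatement of [15, (3.1)]. That display, however, has

$$b_n':=(1-\rho_n)(1-\theta_{n-1})/\rho_n$$

in place of $b_{n-1}$ on the left of (3.3). We call this the *misprinted form*.

The next proposition compares these conditions with ours. It is not used in the proof of Theorem 4.5.

**Proposition 3.6** *Let (3.3)–(3.4) hold for all large $n$. Then Assumption 3.1 holds in each of the following cases:*

(i) *$\rho_n<1$ for all large $n$;*

(ii) *$\epsilon>1-s(\kappa)$, which is true in particular if $\kappa\le\epsilon^2/2$.*

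*The same holds for the misprinted form, provided that $\limsup_n(\rho_{n-1}-\rho_n)\le0$.*

**Proof** Let $\sigma\in(0,s(\kappa))$. Since $a_n=(1+\sigma)b_n+\sigma(1-\theta_n)$, we have

$$[a_n-a_{n-1}]_+\le(1+\sigma)[b_n-b_{n-1}]_++\sigma.$$

So the right side of (3.1) is at most $1+\sigma$ times that of (3.3). As $(1+\sigma)b_{n-1}\le a_{n-1}$, (3.3) implies (3.1). For the misprinted form we need $(1+\sigma)b_n'\le a_{n-1}$ instead. This is equivalent to $1/\rho_n-1/\rho_{n-1}\le\sigma/(1+\sigma)$, which the proviso ensures for large $n$. This settles the large indices with $\rho_n<1$, and hence (i).

In case (ii), take $\sigma\in(1-\epsilon,s(\kappa))$. If $\rho_n=1$, then $a_n=\sigma(1-\theta_n)$ and $a_{n-1}\ge\sigma(1-\theta_{n-1})$. The right side of (3.1) is therefore at most that of (3.4), and so at most $\frac{1-\epsilon}{\sigma}a_{n-1}$. Thus (3.1) holds for all large $n$ with the smaller margin $1-(1-\epsilon)/\sigma>0$. Finally, $\kappa\le\epsilon^2/2$ gives $s(\kappa)\ge(1-\epsilon^2/2)/(1+\epsilon)>1-\epsilon$. $\square$

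## 4 Convergence Analysis

In the four lemmas below, the sequences come from either algorithm, and Assumptions 3.1 and 3.2(a)–(b) are in force. We write $\Omega$ for the set of weak cluster points of $\{x_n\}$.

**Lemma 4.1** *We have $\inf_n\lambda_n>0$. If $k>\kappa$, then $\lambda_nQ_n\le kR_n$ for all large $n$.*

**Proof** Lipschitz continuity gives $Q_n\le LR_n$, which settles Algorithm 3.3. For Algorithm 3.4 it gives $\lambda_n\ge\min\{\lambda_1,\kappa/L\}$ by induction. The sequence $\lambda_n-\sum_{j<n}d_j$ is nonincreasing and bounded below, so $\lambda_n$ has a positive limit. By (3.2), $\lambda_nQ_n\le\kappa(\lambda_n/\lambda_{n+1})R_n$, and $\lambda_n/\lambda_{n+1}\to1$. $\square$

**Lemma 4.2** *There is $c>0$ such that, for all large $n$ and all $p\in\Gamma$,*

$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\frac{1+\sigma-\rho_n}{\rho_n}\|x_{n+1}-w_n\|^2-cR_n.\tag{4.1}$$

**Proof** Fix $k\in(\kappa,1)$ with $\sigma<s(k)$. Take $n$ large and omit it from the notation. Let $p\in\mathcal C$ satisfy $\langle Ay,y-p\rangle\ge0$, as every $p\in\Gamma$ does. By (2.1), $p\in T$. We use in turn (2.1) for $P_T$, the choice of $p$, and $z\in T$:

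$$\langle w-z,z-p\rangle\ge\lambda\langle Ay,z-p\rangle\ge\lambda\langle Ay,z-y\rangle\ge\langle w-y,z-y\rangle-\tfrac12\lambda Q.$$

Since $\|w-z\|^2+2\langle w-y,z-y\rangle=R$, Lemma 4.1 yields

$$\|w-p\|^2-\|z-p\|^2=\|w-z\|^2+2\langle w-z,z-p\rangle\ge(1-k)R.\tag{4.2}$$

Next, with $c_0:=(1-k)(1-\sigma/s(k))>0$, we claim that

$$(1-k)R\ge\sigma\|w-z\|^2+c_0R.\tag{4.3}$$

This is trivial for $\sigma=0$. In general, put $\alpha=\|w-y\|$ and $\beta=\|z-y\|$. The point $p=y$ is admissible in (4.2) and gives $\alpha^2-\beta^2\ge(1-k)R$. Hence $4\alpha^2\beta^2=R^2-(\alpha^2-\beta^2)^2\le k(2-k)R^2$. It follows that $\|w-z\|^2\le R+2\alpha\beta\le(1-k)R/s(k)$, which proves (4.3).

Now (2.2), (4.2) and (4.3) give

$$\|x_{n+1}-p\|^2\le\|w-p\|^2-\rho(1+\sigma-\rho)\|z-w\|^2-\rho c_0R.$$

As $x_{n+1}-w=\rho(z-w)$, we obtain (4.1) with $c=c_0\inf_n\rho_n$. $\square$

The next lemma contains the whole analysis of the inertial term.

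**Lemma 4.3** *The sequence $\{x_n\}$ is bounded, the differences $w_n-x_n$, $y_n-x_n$ and $x_{n+1}-x_n$ tend to $0$ in norm, and $\Omega\cap\Gamma$ has at most one point.*

**Proof** Let $p\in\Gamma$ and let $n$ be large. Put

$$h_n:=\|x_n-p\|^2,\qquad\delta_n:=\|x_n-x_{n-1}\|^2,\qquad u_n:=x_n+\tau_n(x_n-x_{n-1}),$$

and define

$$\begin{aligned}E_n(p)&:=\|u_n-p\|^2+t_n(a_{n-1}-\tau_n)\delta_n\\&\phantom{:}=h_n+\tau_n(h_n-h_{n-1})+t_na_{n-1}\delta_n.\end{aligned}\tag{4.4}$$

The two expressions agree by (2.2). By (3.1), $\tau_n\le a_{n-1}$, so $E_n(p)\ge\|u_n-p\|^2$.

From (2.2) and the inequality $2\langle x_{n+1}-x_n,x_n-x_{n-1}\rangle\le\delta_{n+1}+\delta_n$, we get

$$\begin{aligned}\|w_n-p\|^2&=h_n+\theta_n(h_n-h_{n-1})+\theta_n(1+\theta_n)\delta_n,\\ \|x_{n+1}-w_n\|^2&\ge(1-\theta_n)(\delta_{n+1}-\theta_n\delta_n).\end{aligned}$$

Substitution in (4.1) gives

$$h_{n+1}-h_n+a_n\delta_{n+1}\le\theta_n\big[h_n-h_{n-1}+(1+\theta_n+a_n)\delta_n\big]-cR_n.\tag{4.5}$$

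Using (4.5) with $t_{n+1}\theta_n=\tau_n$ and $t_{n+1}\ge1$, and then (3.1), we find

$$\begin{aligned}
E_{n+1}(p)&=h_n+t_{n+1}\big(h_{n+1}-h_n+a_n\delta_{n+1}\big)\\
&\le h_n+\tau_n(h_n-h_{n-1})+\tau_n(1+\theta_n+a_n)\delta_n-cR_n\\
&=E_n(p)-\big[a_{n-1}-\tau_n(1+\theta_n+a_n-a_{n-1})\big]\delta_n-cR_n\\
&\le E_n(p)-\epsilon a_{n-1}\delta_n-cR_n.
\end{aligned}$$

Hence $E_n(p)$ converges, $\{u_n\}$ is bounded, $a_{n-1}\delta_n\to0$ and $R_n\to0$. Since $\inf_n\rho_n>0$, the sequence $\{a_n\}$ is bounded, so

$$\|w_n-x_n\|^2\le\|u_n-x_n\|^2=\tau_n^2\delta_n\le a_{n-1}^2\delta_n\to0.$$

Thus $\{x_n\}$ is bounded. The other two limits follow from $R_n\to0$ and $x_{n+1}-w_n=\rho_n(z_n-w_n)$.

Finally, let $p,q\in\Omega\cap\Gamma$. The sequence

$$E_n(q)-E_n(p)=2\langle u_n,p-q\rangle+\|q\|^2-\|p\|^2$$

converges, and both $p$ and $q$ are weak cluster points of $\{u_n\}$. So $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. $\square$

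**Lemma 4.4** *Suppose also that Assumption 3.2(c)–(d) holds. Then every $q\in\Omega$ lies in $\mathcal C$, and $Aq=0$ or $q\in\Gamma$.*

**Proof** By Lemma 4.3, some subsequence satisfies $y_{n_j}\rightharpoonup q$, so $q\in\mathcal C$. Fix $x\in\mathcal C$. By (2.1) and Lemmas 4.1 and 4.3,

$$\langle Ay_n,x-y_n\rangle\ge\big\langle\lambda_n^{-1}(w_n-y_n)+Ay_n-Aw_n,\ x-y_n\big\rangle\longrightarrow0.\tag{4.6}$$

Suppose that $Aq\ne0$, and put $x^r:=x+rAq$ for $r>0$. Since $Ay_{n_j}\rightharpoonup Aq$, (4.6) gives

$$\liminf_{j\to\infty}\langle Ay_{n_j},x^r-y_{n_j}\rangle\ge r\|Aq\|^2>0.$$

By quasimonotonicity, $\langle Ax^r,x^r-y_{n_j}\rangle\ge0$ for large $j$. Letting $j\to\infty$ and then $r\downarrow0$, we get $\langle Ax,x-q\rangle\ge0$. Hence $q\in\Gamma$. $\square$

**Theorem 4.5** *Under (2.3) and Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ of Algorithm 3.3 or Algorithm 3.4 converges weakly to a point of $VI(\mathcal C,A)$.*

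**Proof** By Lemmas 4.3 and 4.4 and Assumption 3.2(e), $\Omega$ is a nonempty countable subset of $VI(\mathcal C,A)$. Fix $v\in\mathcal H$, and suppose that

$$\liminf_n\langle x_n,v\rangle<r<\limsup_n\langle x_n,v\rangle.$$

Then $\langle x_n,v\rangle<r\le\langle x_{n+1},v\rangle$ for infinitely many $n$. Along these indices $\langle x_n,v\rangle\to r$, because $x_{n+1}-x_n\to0$. Passing to a weakly convergent subsequence, we get $r=\langle q,v\rangle$ for some $q\in\Omega$.

As $\Omega$ is countable, this cannot hold for a whole interval of values $r$. So $\langle x_n,v\rangle$ converges for every $v$. For any fixed $q\in\Omega$ its limit must be $\langle q,v\rangle$, and therefore $x_n\rightharpoonup q$. $\square$

Proposition 3.6 now gives the theorems of [15] in corrected form.

**Corollary 4.6** *Let (2.3) and Assumption 3.2 hold, and let (3.3)–(3.4) hold for all large $n$. If $\rho_n=1$ infinitely often, assume in addition that $\epsilon>1-s(\kappa)$. Then both algorithms converge weakly to a point of $VI(\mathcal C,A)$. The misprinted form may replace (3.3) when $\limsup_n(\rho_{n-1}-\rho_n)\le0$.*

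**Remark 4.7** For $\rho_n\equiv1$ and $\theta_n\equiv\theta$, the parameter condition of Corollary 4.6 amounts to

$$\theta(1+\theta)<s(\kappa)(1-\theta)^2.$$

The bound $\theta<1/3$ of [15, Proposition 3.7] is its limit as $\kappa\downarrow0$. The discrepancy comes from [15, (4.14)], where a factor $(1-\lambda L)/2$ is lost. We do not claim that $s(\kappa)$ is the best constant.

**Remark 4.8** The variant without monotonicity [15, Theorem 4.15] follows too, under (2.3) and Assumption 3.1. Replace Assumption 3.2(d)–(e) by two requirements:

- $VI(\mathcal C,A)\setminus\Gamma$ is countable;
- if $v_n\rightharpoonup v$ and $\limsup_n\langle Av_n,v_n\rangle\le\langle Av,v\rangle$, then $\langle Av_n,v_n\rangle\to\langle Av,v\rangle$.

Let $y_{n_j}\rightharpoonup q$. Taking $x=q$ in (4.6), we obtain $\langle Ay_{n_j},y_{n_j}\rangle\to\langle Aq,q\rangle$ from the second requirement. Then (4.6) for general $x$ gives $q\in VI(\mathcal C,A)$. So $\Omega$ is again a countable subset of $VI(\mathcal C,A)$, and the proof of Theorem 4.5 applies.

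**Remark 4.9** We record what is borrowed and where the proof has become simpler.

(1) Lemma 4.1 is the stepsize argument of [12], and (4.2) is the standard estimate of [9, 11]. Inequality (4.5) goes back to the analysis of [1]; compare [13, Lemma 2]. A loss factor like $s(\kappa)$ appears in [2] for inexact proximal methods.

(2) The weights $t_n$ and the shape of (3.1) are due to Attouch and Cabot [4]. The point $u_n$ is the usual auxiliary point of accelerated methods [3, 7, 14]. Subtracting two energies is a form of Opial's argument [16], used for Nesterov's method in [8, 10]. Our observation is that (3.1) makes (4.4) both nonnegative and nonincreasing. Lemma 4.3 thereby replaces Lemmas 2.5, 4.2–4.5 and 4.7 of [15]. It needs no doubly indexed weights and no summation by parts. Unlike [2, 13], it also needs neither a separate argument to bound the energy from below nor a proof that $\|x_n-p\|$ converges.

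(3) The alternative in Lemma 4.4 is that of [12, Lemma 3.3], and perturbing the test point is a familiar device for quasimonotone operators (compare [5]). The proofs in [15, 20] perturb along the moving direction $Ay_n/\|Ay_n\|^2$. The fixed direction $Aq$ removes their subcases and error estimates.

(4) The last step is the scalar case of Ostrowski's theorem on the connectedness of cluster sets [17, Theorem 26.1]; see also [6, Corollary 2.7]. Applied to each $\langle x_n,v\rangle$, it replaces the separating neighbourhoods of [12, 15, 18, 20].

## 5 Examples

We take $\mathcal C=\mathcal H=\mathbb R^2$, identified with $\mathbb C$. In each example $L=1$, $\lambda_n\equiv\lambda=\kappa$ and $T_n=\mathcal H$. The examples apply to both algorithms: with $\lambda_1=\kappa$ and $d_n=0$, the adaptive stepsizes are nonincreasing and at least $\kappa$, hence constant.

**Example 5.1** (*Condition (3.4) is insufficient for every $\kappa\in(0,1)$.*) Let $Ax=ix$. This operator is monotone, its only zero is $0$, and $\Gamma=\{0\}$. So it meets all the operator assumptions of [15]. Direct calculation gives

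$$z_n=\zeta w_n,\qquad\zeta:=1-\lambda^2-i\lambda.$$

Take $\rho_n\equiv1$ and $\theta_n\equiv\theta$. Then $\tau_n=\theta/(1-\theta)$, and (3.4) holds for some $\epsilon$ whenever $\theta<1/3$. The sequence $x_n=\xi^n$ is an orbit of the method if

$$\xi^2-S\xi+P=0,\qquad S:=(1+\theta)\zeta,\quad P:=\theta\zeta.$$

We apply the classical Schur–Cohn test, as is done for another method in [19]. If the roots $\xi_1,\xi_2$ have moduli $r_1,r_2\le1$, then

$$|S-\bar SP|=|\xi_1(1-r_2^2)+\xi_2(1-r_1^2)|\le(r_1+r_2)(1-r_1r_2)\le1-|P|^2.$$

With $u:=\lambda^2$ and $m:=|\zeta|^2=1-u+u^2$, this implies

$$D(\theta):=(1+\theta)^2m\big(1-2\theta(1-u)+\theta^2m\big)-(1-\theta^2m)^2\le0.$$

However,

$$81D(1/3)=16(1-u+u^2)(4+5u+u^2)-(8+u-u^2)^2=15u^2+66u^3+15u^4>0.$$

So for every $\lambda\in(0,1)$ and all $\theta<1/3$ close enough to $1/3$, some root satisfies $|\xi|>1$. The orbit starting from $x_0=1$, $x_1=\xi$ is unbounded. It never meets the stopping test, because $w_n\neq0$. An explicit instance is $\lambda^2=2/3$ and $\theta=1/4$, where $D=1/6$.

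**Example 5.2** (*The misprinted form is insufficient.*) Keep $Ax=ix$, let $\lambda^2=2/3$, and set

$$(\theta_n,\rho_n)=\begin{cases}(0,\ 14/15),&n\text{ odd},\\(1/2,\ 1/10),&n\text{ even}.\end{cases}$$

Here $\tau_n=\theta_n$. For odd $n$ the right side of (3.3) vanishes. For even $n$ it is less than $3$, while $b_n'=9$. So the misprinted form holds with $\epsilon=1/2$. Two steps of the method give

$$x_{2j+1}=\Big(1+\tfrac1{10}(\zeta-1)\Big)\Big(1+\tfrac75(\zeta-1)\Big)x_{2j-1}.$$

The multiplier has squared modulus $\frac{79}{90}\cdot\frac{59}{45}>1$. Hence $\{x_n\}$ is unbounded whenever $x_1\ne0$.

**Example 5.3** (*Assumption 3.2(e) cannot be deleted.*) Let $B$ be the closed unit disc and

$$Ax=i(x-P_Bx)=\varphi(|x|)\,ix,\qquad\varphi(r):=1-1/\max\{r,1\}.$$

This operator is $1$-Lipschitz, its zero set is $B$, and $\Gamma=\{0\}$. It is quasimonotone because $\langle Ay,x-y\rangle$ and $\langle Ax,x-y\rangle$ are both nonnegative multiples of $\langle iy,x\rangle$.

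Take $\theta_n\equiv0$, $\rho_n\equiv1$ and $|x_1|>1$, so that Assumption 3.1 holds. Put $\alpha_n=\lambda\varphi(|x_n|)$ and $\beta_n=\lambda\varphi(|y_n|)$. Then $y_n=(1-i\alpha_n)x_n$, so $\alpha_n\le\beta_n<1$, and

$$x_{n+1}=(1-\alpha_n\beta_n-i\beta_n)x_n.$$

The multiplier has squared modulus $1-\alpha_n^2+(\beta_n-\alpha_n)^2+\alpha_n^2\beta_n^2$, so its modulus is at least $1-\alpha_n^2$. By induction,

$$|x_{n+1}|-1\ge(1-\lambda\alpha_n)(|x_n|-1)>0.$$

Lemma 4.3 gives $\lambda(|x_n|-1)=|x_n-y_n|\to0$, which forces $\sum_n\alpha_n=\infty$. Each step turns $x_n$ clockwise through an angle that is at least $\arctan\alpha_n$ and tends to $0$. Every point of the unit circle is therefore a cluster point. In particular, (a) and (b) alone do not ensure convergence in finite dimensions, contrary to [15, Remark 4.14].

## 6 Conclusion

After the standard one-step estimate, weak convergence of the two methods under (2.3) and Assumptions 3.1 and 3.2 rests on three short arguments. The energy (4.4) decreases, each weak cluster point is a zero of $A$ or a Minty solution, and a real sequence with vanishing increments cannot oscillate without clustering on a whole interval.

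For $\rho_n<1$, this proves the main theorem of [15] under the condition used in its original proof, with a weaker assumption on the zeros of $A$. For $\rho_n=1$, the original statement fails, and some restriction linking inertia and stepsize is necessary. The bound $\epsilon>1-s(\kappa)$ is sufficient; we have not determined the sharp one.
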